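\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\eps}{\epsilon}
\newcommand{\Fit}{\textsc{FitLayer}}
\newcommand{\Learn}{\textsc{LearnAutomaton}}
\DeclareMathOperator{\sgn}{sgn}

\title{The staircase property of automata:\\ How merging states make random DFAs learnable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a random deterministic finite automaton can be learned in polynomial time from uniformly random strings, of any given length, labeled only by whether they are accepted. This answers a question left open by Angluin, Eisenstat, Kontorovich and Reyzin and by Fish and Reyzin. Only the transitions need to be random: the start state and the accepting set may be adversarial, and the labels may be noisy. The proof carries the staircase idea of Abbe, Boix-Adser\`a, Brennan, Bresler and Nagaraj from sparse polynomials to automata. In a random automaton with $n$ states, once a logarithmic number of final letters is known, each further letter explains about a $1/n$ fraction of the remaining variance of the label. Our algorithm measures the lowest steps of this staircase, fits a stable linear map from one step to the next, and iterates the map to reach the top. When the accepting set is also random and the alphabet is fixed, the hypothesis can be rounded to a finite automaton.
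\end{abstract}

\section{Introduction}

Deterministic finite automata (DFAs) are hard to learn from examples in the worst case under cryptographic assumptions \cite{KV94}, and this remains true when the examples are uniformly distributed \cite{DV21}. The hard automata are carefully engineered. Random automata, on the other hand, have long been learned in experiments from short strings \cite{Lang92}, and random decision trees and random DNF formulas are provably learnable under the uniform distribution \cite{JS05,Sellie09}. This leads to the following question \cite{AEKR10,FR17}:

\begin{center}
\parbox{5in}{\emph{Can a random DFA be learned in polynomial time from uniformly random strings and their accept/reject labels?}}
\end{center}

We ask three things of an answer. (1) \emph{Passive data}: the learner makes no queries and sees one bit per string, with no access to states or to labels of prefixes. (2) \emph{Long strings}: strings of logarithmic length can be memorized, so the guarantee must cover every length. (3) \emph{No extra hypotheses}: any rank or conditioning property that the algorithm needs must be proved to hold. The results of this paper meet all three requirements.

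To describe the structure that we exploit, fix a set $Q$ of $n$ states and an alphabet $\Sigma$ of size $r\ge2$. A transition table assigns a state $q\cdot a$ to each $q\in Q$ and $a\in\Sigma$, and $q\cdot x$ is the state reached from $q$ by reading the word $x$. The table is \emph{random} if its $nr$ entries are independent and uniform. Given a start state $q_0$ and a labeling $f:Q\to\{-1,1\}$, the target is the function $x\mapsto f(q_0\cdot x)$ on $\Sigma^L$. For uniform $x$, let
\[
V_s=\EE\Big[\EE\big[f(q_0\cdot x)\mid \text{last $s$ letters of }x\big]^2\Big].
\]
Over a binary alphabet, $V_s$ is the Fourier weight of the target on monomials in the last $s$ variables. It rises to $V_L=1$, and the manner in which it rises separates two kinds of automata.

\textbf{Permutation automata, with no intermediate steps}\quad The two-state automaton for parity has $V_s=0$ for all $s<L$. More generally, if every letter permutes the states, then every word preserves the uniform distribution on $Q$. Once the state is uniformly distributed, the letters that follow say nothing about the label.

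\textbf{Random automata, with a staircase}\quad If $p,p'$ are independent copies of the state at time $L-s$ and $w$ is uniform in $\Sigma^s$, then $V_s=\EE[f(p\cdot w)f(p'\cdot w)]$. In a random automaton, two runs that read the same letters merge with probability about $1/n$ at each step, and they agree from then on. We will prove that, up to negligible error,
\begin{equation}\label{eq:stairs}
V_{s+1}-V_s=\eta\,(1-V_s),\qquad \eta=\frac{1+o(1)}{n},
\end{equation}
as soon as $s$ and $L-s$ exceed a large multiple of $\log n$.

Abbe, Boix-Adser\`a, Brennan, Bresler and Nagaraj \cite{staircase} drew the same contrast between a single monomial $x_1\cdots x_k$ and the staircase $x_1+x_1x_2+\dots+x_1\cdots x_k$. Their insight is that a feature too complex to be detected directly can be reached through a chain of simpler features, adding one input at a time. We use this insight here. A polynomial sample shows only the lowest $O(\log n)$ steps of \eqref{eq:stairs}, which explain a vanishing part of the label. We prove that these steps already determine the rule by which every later step is built from the one below it.

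\textbf{Main results}\quad The following definition asks for \eqref{eq:stairs} to hold in a form that does not refer to a labeling. Let $J_s^{p,p'}$ be the law of $(p\cdot w,\,p'\cdot w)$ for uniform $w\in\Sigma^s$. For a distribution $\pi$ on $Q$, let $\Delta_\pi$ be the law of $(q,q)$ for $q\sim\pi$.

\begin{definition}[Staircase property for automata]\label{def:stair}
Let $M\ge1$ and $0<c\le1$. A transition table has the $(M,c)$-staircase property if the walk driven by uniform letters has a stationary distribution $\pi$, and there is an $\eta\in[1/M,1]$, such that for all $p,p'\in Q$ and $s\ge0$:
\begin{itemize}
\item[(i)] the law of $p\cdot w$, for uniform $w\in\Sigma^s$, is within $Mr^{-cs}$ of $\pi$ in $\ell_1$;
\item[(ii)] $\big\|J_{s+1}^{p,p'}-(1-\eta)J_s^{p,p'}-\eta\,\Delta_\pi\big\|_1\le Mr^{-cs}$.
\end{itemize}
\end{definition}

We show that random tables have this property with $M=6n^2$ and $c=1/16$, and that the property implies learnability.

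\begin{theorem}[Informal statement of Theorems~\ref{thm:random} and~\ref{thm:learn}]
Let $2\le r\le n$. With probability $1-O(n^{-1/6})$ over a random transition table, the following holds for every start state, labeling and length $L$. The automaton can be learned to error $\eps$ from uniform examples in $\Sigma^L$ in $\mathrm{poly}(n,L,1/\eps)$ time, even if each label is flipped independently with a constant probability below $1/2$.
\end{theorem}

\subsection{Related Work}

\textbf{Learning random automata}\quad The earlier positive results use more informative data. Angluin \cite{Ang87} learns every DFA from membership and equivalence queries. Trakhtenbrot and Barzdin \cite{TB73} reconstruct typical automata from the labels of all short strings. Freund et al.\ \cite{FKRRSS97} learn automata with random labelings from walks in which a label is shown after every letter. Angluin and Chen \cite{AC15} learn random DFAs from uniform strings when the final state is revealed. With acceptance labels alone, Angluin, Eisenstat, Kontorovich and Reyzin \cite{AEKR10} proved a statistical query lower bound under a specially chosen distribution and left the uniform case open. Fish and Reyzin \cite{FR17} recorded that the uniform case had neither a nontrivial lower bound nor an algorithm faster than brute force. We know of no later polynomial-time algorithm for it.

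\textbf{Staircases}\quad We take three ideas from \cite{staircase}: the chain of features, a network whose layers combine earlier features with one new input, and the need to keep errors from multiplying along the depth. Their theorem concerns polynomials with few monomials and does not apply to our targets. Here the bounded number of states takes over the role of sparsity.

\textbf{Linear-algebraic methods}\quad Representing an automaton by one matrix per letter, read off from a Hankel matrix, is standard in query learning \cite{BBBKV00} and in spectral learning of hidden Markov models \cite{HKZ12}. Windows of logarithmic length were used for hidden Markov models in \cite{HGKD16,SKLV17}. Sample bounds for spectral methods depend on a smallest singular value. Definition~\ref{def:stair} supplies such a bound on one side of the Hankel matrix, and we show that none is needed on the other. The convex constraint that makes our matrices stable is adapted from system identification \cite{LB03}.

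\textbf{Walks on random automata}\quad Fish and Reyzin \cite{FR17} proposed approaching the learning problem through the time that two runs take to meet, and merging is also central to our proof. Quattropani and Sau \cite{QS23} found the meeting rate $(1+o(1))/n$ for walks driven by independent letters. We need walks driven by the same letters, and we need their joint law to arbitrary inverse-polynomial accuracy after logarithmically many steps. Our estimate uses the path-exposure method of Broder and Shamir \cite{BS87}, which was applied to random permutations acting on tuples in \cite{FJRST98}. The stationary distribution of a single walk is studied in \cite{ABP20}.

\subsection{Organization}
Section~\ref{sec:main} describes the model and the algorithm, states the guarantees and outlines the proof. Section~\ref{sec:ext} gives extensions, and Section~\ref{sec:lim} discusses limitations. The appendices contain the full proofs.

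\section{Random automata are learnable from uniform examples}\label{sec:main}

The learner receives independent pairs $(x,y)$. The word $x$ is uniform in $\Sigma^L$, and $y$ is $f(q_0\cdot x)$, flipped independently with probability $(1-\gamma)/2$ for some $\gamma\in(0,1]$. The error of a hypothesis $h$ is $\PP_x[h(x)\ne f(q_0\cdot x)]$.

\subsection{Architecture}

For a word $w$ of any length, let
\[
\varphi(w)=\gamma\,\EE_{p\sim\pi}f(p\cdot w).
\]
When $w$ is short, this is essentially the mean label of the examples that end in $w$. Fix a logarithmic length $T$ and put $U=\Sigma^{T+1}$. The \emph{feature vector} of $w$ is
\[
z(w)=(\varphi(uw))_{u\in U}\in\RR^U .
\]
By stationarity, the average of its entries is $\varphi(w)$. We give $\RR^U$ the inner product $\langle z,z'\rangle=|U|^{-1}\sum_u z_uz'_u$ and the corresponding norm $\|\cdot\|$. For $W\succ0$ we write $\|z\|_W^2=\langle z,Wz\rangle$.

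Our network has one layer per letter and reads a word from right to left. Its parameters are an initial vector $\tilde z(\varnothing)$, where $\varnothing$ is the empty word, and a matrix $B_a$ for each letter. It computes
\begin{equation}\label{eq:net}
\tilde z(aw)=B_a\tilde z(w),\qquad \tilde\varphi(w)=\langle\one,\tilde z(w)\rangle .
\end{equation}
When $\Sigma=\{-1,1\}$ we can write $B_a=B'+aB''$. Each layer then forms linear combinations of the previous features and of their products with one new input.

\subsection{Training}

The parameters $T,H,S,R,m,\tau$ are specified in Appendix~\ref{app:formal}. The first procedure fits the matrices $B_a$ on short words.

\medskip
\noindent\textbf{Algorithm 1:} \Fit
\begin{enumerate}
\item Draw $m$ examples. For $|w|\le2T+2$, let $\hat\varphi(w)$ be the empirical mean of $r^{|w|}\,y\,\one\{x\text{ ends in }w\}$. For $|w|\le T+1$, put $\hat z(w)=(\hat\varphi(uw))_{u\in U}$.
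\item Find a symmetric matrix $W$ and matrices $(B_a)_{a\in\Sigma}$ such that
\begin{gather}
\tfrac12I\preceq W\preceq4MI,\qquad \frac1r\sum_aB_a^\top WB_a\preceq\Big(1+\frac1H\Big)W,\label{eq:stable}\\
\|W(B_a\hat z(w)-\hat z(aw))\|\le\tau,\qquad \|W(B_a\one-\one)\|\le\tau\qquad(a\in\Sigma,\ |w|\le T).\label{eq:fit}
\end{gather}
\item Return the network \eqref{eq:net} with $\tilde z(\varnothing)=\hat z(\varnothing)$.
\end{enumerate}
In the variables $W$ and $C_a=WB_a$, we have $B_a^\top WB_a=C_a^\top W^{-1}C_a$. So by Schur complements, step 2 is a semidefinite feasibility problem.

The function $\varphi$ describes runs that start from $\pi$. The second procedure accounts for the start state $q_0$.

\medskip
\noindent\textbf{Algorithm 2:} \Learn
\begin{enumerate}
\item If $L<3T+2$, draw $m$ examples and return the table of majority labels on $\Sigma^L$.
\item Otherwise run \Fit, and draw independent uniform \emph{landmark} words $v_1,\dots,v_R\in\Sigma^S$.
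\item Draw $m$ fresh examples. For each prefix $x'\in\Sigma^T$, choose $i(x')\in[R]$ so that
\[
h(x'w)=\sgn\tilde\varphi\big(v_{i(x')}\,w\big)
\]
makes the fewest mistakes on the examples that begin with $x'$. Return $h$.
\end{enumerate}

\subsection{Theoretical result}

\begin{theorem}\label{thm:random}
Let $2\le r\le n$. With probability $1-O(n^{-1/6})$, a random transition table has the $(6n^2,1/16)$-staircase property, with $\eta=(1+O(n^{-1/4}))/n$.
\end{theorem}

\begin{theorem}\label{thm:learn}
Suppose that the transition table has the $(M,c)$-staircase property, and let $q_0$, $f$ and $L$ be arbitrary. For $\eps,\delta\in(0,1)$ and a suitable choice of parameters, \Learn\ uses $\big(MnrL/(\eps\delta\gamma)\big)^{O(1/c)}$ time and examples. With probability at least $1-\delta$, its hypothesis has error at most $\eps$.
\end{theorem}

\subsection{Proof overview}

\textbf{Step 1: random tables have a staircase.}\quad Consider two runs on the same letters, stopped when they merge. A second-moment computation shows that the transition matrix of this chain over $\lceil3\log_rn\rceil$ steps is within $n^{-2/5}$ of a matrix of rank one. The chain therefore has a single slow eigenvalue $1-\eta$, which gives condition (ii).

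\textbf{Step 2: one step of the staircase sees every function of the state.}\quad For $g:Q\to\RR$, condition (ii) says that the energy of $g$ explained by $T+1$ letters is a nonnegative term plus $\eta\,\EE_\pi g^2$. So averaging over contexts $u\in U$ is invertible with polynomial condition number, once states of negligible mass are discarded. This produces matrices $B_a$ that map $z(w)$ approximately to $z(aw)$.

\textbf{Step 3: the low steps determine the high steps.}\quad The mean squared residual of $B_a$ on words of length $s$ is a linear function of the laws $J_s^{p,p'}$. For $s>T$ these laws are mixtures of $J_T^{p,p'}$ and $\Delta_\pi$, up to negligible error. The two constraints in \eqref{eq:fit} control the two parts of the mixture. Hence matrices that fit short words also fit typical long words.

\textbf{Step 4: reading out the label.}\quad A long random word $v$ sends almost all of $\pi$ to one state $q(v)$, so $\varphi(vw)\approx\gamma f(q(v)\cdot w)$. The landmarks reach all states of noticeable mass. It remains to match each prefix with a landmark that leads to the same state.

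\textbf{Errors along the depth.}\quad The network has polynomial depth, and each $B_a$ may have large norm, so errors could grow exponentially. The true transitions preserve the $L^2(\pi)$ norm on average over the letter. Constraint \eqref{eq:stable} asks for some norm in which the fitted matrices almost do not expand on average. In that norm the errors of successive layers only add up.

\section{Extensions}\label{sec:ext}

\subsection{Recovering the automaton}

If the labeling is also random, as in the usual definition of a random DFA, the network can be rounded to an automaton. Call two states \emph{equivalent} if every word leads from them to the same label.

\begin{theorem}\label{thm:dfa}
Fix $r$, assume the setting of Theorem~\ref{thm:learn}, and let $f$ be uniformly random. In $\big(MnL/(\eps\delta\gamma)\big)^{O_r(1/c)}$ time one can find, with probability at least $1-2\delta$, a DFA of error at most $\eps$. When $L\ge3T+2$, it consists of a tree of depth $T$ leading into a core of at most $n$ states. If moreover every nonzero value of $\pi$ is at least $1/M$, then the core is exactly the target automaton restricted to the support of $\pi$, with equivalent states merged.
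\end{theorem}

The proof is in Appendix~\ref{app:dfa}. For fixed $r$, the smallest nonzero value of $\pi$ in a random table is $n^{-O(1)}$ with probability $1-o(1)$ \cite{ABP20}. So the last conclusion applies to random DFAs with $M=\mathrm{poly}(n)$.

\subsection{Meeting times under a common word}

Let $T_0=32\lceil3\log_rn\rceil$. Theorem~\ref{thm:random} and Lemma~\ref{lem:many} show that, with high probability over a random table, for all $p,p'$ and all $s\ge T_0$,
\[
\PP_{w\in\Sigma^s}[p\cdot w\ne p'\cdot w]=(1-\eta)^{s-T_0}\;\PP_{w\in\Sigma^{T_0}}[p\cdot w\ne p'\cdot w]+O(n^{-3}).
\]
Thus the meeting rate $(1+o(1))/n$ also holds when the two walks read the same word. By a union bound over pairs, a random word of length $\lceil 3n\ln n\rceil$ sends all states to one state with probability $1-o(1)$.

\subsection{Strings of varying length}

Suppose that the length is drawn from an arbitrary distribution on $\{1,\dots,L\}$ and that the string is uniform given its length. Run \Learn\ separately on each length, with error $\eps/2$ and failure probability $\delta/(2L)$. A polynomial sample contains enough examples of every length that has probability at least $\eps/(2L)$. The other lengths contribute error at most $\eps/2$, so the guarantee extends to this setting.

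\section{Limitations and societal impacts}\label{sec:lim}

The exponent of the polynomial running time is very large, and we have not tried to reduce it. The guarantee concerns uniform letters; the lower bound of \cite{AEKR10} is an obstacle to handling arbitrary distributions. The automaton of Theorem~\ref{thm:dfa} has polynomial size, but its initial tree may give it more than $n$ states. Our method does not apply to random permutation automata, in which runs never merge. The work is theoretical, and we foresee no direct societal impact.

\begin{thebibliography}{99}

\bibitem{KV94} M.~Kearns and L.~Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. \emph{Journal of the ACM}, 1994.

\bibitem{DV21} A.~Daniely and G.~Vardi. From local pseudorandom generators to hardness of learning. In \emph{COLT}, 2021.

\bibitem{Lang92} K.~Lang. Random DFA's can be approximately learned from sparse uniform examples. In \emph{COLT}, 1992.

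\bibitem{JS05} J.~Jackson and R.~Servedio. Learning random log-depth decision trees under uniform distribution. \emph{SIAM Journal on Computing}, 2005.

\bibitem{Sellie09} L.~Sellie. Exact learning of random DNF over the uniform distribution. In \emph{STOC}, 2009.

\bibitem{AEKR10} D.~Angluin, D.~Eisenstat, L.~Kontorovich, and L.~Reyzin. Lower bounds on learning random structures with statistical queries. In \emph{ALT}, 2010.

\bibitem{FR17} B.~Fish and L.~Reyzin. Open problem: Meeting times for learning random automata. In \emph{COLT}, 2017.

\bibitem{staircase} E.~Abbe, E.~Boix-Adser\`a, M.~Brennan, G.~Bresler, and D.~Nagaraj. The staircase property: How hierarchical structure can guide deep learning. In \emph{NeurIPS}, 2021. arXiv:2108.10573.

\bibitem{Ang87} D.~Angluin. Learning regular sets from queries and counterexamples. \emph{Information and Computation}, 1987.

\bibitem{TB73} B.~Trakhtenbrot and Ya.~Barzdin. \emph{Finite Automata: Behavior and Synthesis}. North-Holland, 1973.

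\bibitem{FKRRSS97} Y.~Freund, M.~Kearns, D.~Ron, R.~Rubinfeld, R.~Schapire, and L.~Sellie. Efficient learning of typical finite automata from random walks. \emph{Information and Computation}, 1997.

\bibitem{AC15} D.~Angluin and D.~Chen. Learning a random DFA from uniform strings and state information. In \emph{ALT}, 2015.

\bibitem{BBBKV00} A.~Beimel, F.~Bergadano, N.~Bshouty, E.~Kushilevitz, and S.~Varricchio. Learning functions represented as multiplicity automata. \emph{Journal of the ACM}, 2000.

\bibitem{HKZ12} D.~Hsu, S.~Kakade, and T.~Zhang. A spectral algorithm for learning hidden Markov models. \emph{Journal of Computer and System Sciences}, 2012.

\bibitem{HGKD16} Q.~Huang, R.~Ge, S.~Kakade, and M.~Dahleh. Minimal realization problems for hidden Markov models. \emph{IEEE Transactions on Signal Processing}, 2016.

\bibitem{SKLV17} V.~Sharan, S.~Kakade, P.~Liang, and G.~Valiant. Learning overcomplete HMMs. In \emph{NeurIPS}, 2017.

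\bibitem{LB03} S.~Lacy and D.~Bernstein. Subspace identification with guaranteed stability using constrained optimization. \emph{IEEE Transactions on Automatic Control}, 2003.

\bibitem{QS23} M.~Quattropani and F.~Sau. On the meeting of random walks on random DFA. \emph{Stochastic Processes and their Applications}, 2023.

\bibitem{BS87} A.~Broder and E.~Shamir. On the second eigenvalue of random regular graphs. In \emph{FOCS}, 1987.

\bibitem{FJRST98} J.~Friedman, A.~Joux, Y.~Roichman, J.~Stern, and J.-P.~Tillich. The action of a few permutations on $r$-tuples is quickly transitive. \emph{Random Structures \& Algorithms}, 1998.

\bibitem{ABP20} L.~Addario-Berry, B.~Balle, and G.~Perarnau. Diameter and stationary distribution of random $r$-out digraphs. \emph{Electronic Journal of Combinatorics}, 2020.

\bibitem{GLS88} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

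\end{thebibliography}

\appendix

\section{Formal Theorem Statement}\label{app:formal}

The staircase property is preserved when $M$ is increased. Theorem~\ref{thm:learn} therefore follows from the next statement.

\begin{theorem}\label{thm:formal}
Suppose that the table has the $(M,c)$-staircase property, where $M$ is an integer with
\[
M\ge\max\{100,\ n,\ r,\ L,\ 1/\eps,\ 1/\delta,\ 1/\gamma\}.
\]
Let $\zeta=M^{-60}$, let $T$ be the least integer with $Mr^{-cT}\le\zeta$, and set
\[
H=M^3,\qquad S=M^3-M,\qquad R=M^5,\qquad \tau=M^{-12},\qquad m=M^{123}r^{5T+5}.
\]
Then \Learn\ runs in time $M^{O(1/c)}$ and, with probability at least $1-\delta$, returns a hypothesis of error at most $\eps$.
\end{theorem}

Note that $r^T\le rM^{61/c}$, so all the vectors, matrices and samples have size $M^{O(1/c)}$.

\subsection{Basic definitions}

For $g:Q\to\RR$, let $\|g\|_\pi^2=\EE_{q\sim\pi}g(q)^2$. Define $A_ag:Q\to\RR$ and $Pg\in\RR^U$ by
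\[
(A_ag)(q)=g(q\cdot a),\qquad (Pg)_u=\EE_{p\sim\pi}\,g(p\cdot u).
\]
Stationarity and Jensen's inequality give
\begin{equation}\label{eq:iso}
\frac1r\sum_a\|A_ag\|_\pi^2=\|g\|_\pi^2,\qquad \|Pg\|\le\|g\|_\pi\le\|g\|_\infty .
\end{equation}
Let $g_w(q)=\gamma f(q\cdot w)$. Then $g_{aw}=A_ag_w$ and $z(w)=Pg_w$. Both $A_a$ and $P$ map $\one$ to $\one$.

\begin{lemma}[Many steps at once]\label{lem:many}
Under the $(M,c)$-staircase property, let $s\ge s_0\ge0$ and $\theta=(1-\eta)^{s-s_0}$. Then for all $p,p'$,
\[
\big\|J_s^{p,p'}-\theta J_{s_0}^{p,p'}-(1-\theta)\Delta_\pi\big\|_1\le Mr^{-cs_0}/\eta .
\]
In particular, for $s_0=T$ the right side is at most $M\zeta$.
\end{lemma}

\begin{proof}
For $j\ge s_0$, condition (ii) gives $J_{j+1}-\Delta_\pi=(1-\eta)(J_j-\Delta_\pi)+E_j$ with $\|E_j\|_1\le Mr^{-cs_0}$. Iterate this identity and use $\sum_{k\ge0}(1-\eta)^k=1/\eta$.
\end{proof}

\subsection{Proof organization}

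Appendix~\ref{app:fit} shows that the network returned by \Fit\ approximates $\varphi$ on long words. Appendix~\ref{app:learn} deduces Theorems~\ref{thm:formal} and~\ref{thm:dfa}. These two appendices use only Definition~\ref{def:stair}. Appendix~\ref{app:random} proves Theorem~\ref{thm:random} and can be read independently.

\section{Correctness of \Fit: predicts on long words}\label{app:fit}

Throughout this appendix we work in the setting of Theorem~\ref{thm:formal}, with $L\ge3T+2$.

\begin{lemma}\label{lem:fit}
With probability at least $1-1/(4M)$, \Fit\ returns in time $M^{O(1/c)}$ a network such that, for every $s\le H$,
\[
\EE_{w\in\Sigma^s}\big(\tilde\varphi(w)-\varphi(w)\big)^2\le4M^{-16}.
\]
\end{lemma}

We first bound the estimation error. We then show that the program has a solution, and that every solution has small residuals on long words.

\subsection{The low steps are estimated accurately}

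\begin{claim}\label{cl:est}
With probability at least $1-1/(4M)$, we have $\|\hat z(w)-z(w)\|\le2\zeta$ for all $|w|\le T+1$.
\end{claim}

\begin{proof}
Let $|w|\le2T+2$. The mean of $\hat\varphi(w)$ is $\gamma\,\EE f(p\cdot w)$, where $p$ is the state after $L-|w|\ge T$ uniform letters. By condition (i), this mean is within $\zeta$ of $\varphi(w)$. Each summand is bounded by $r^{2T+2}$. By Hoeffding's inequality, $\hat\varphi(w)$ deviates from its mean by more than $\zeta$ with probability at most $2\exp(-M^3r^{T+1}/2)$. A union bound over fewer than $r^{2T+3}$ words finishes the proof.
\end{proof}

For the rest of this appendix, assume that the conclusion of Claim~\ref{cl:est} holds.

\subsection{The program is feasible}

Let $Q^*=\{q:\pi(q)\ge M^{-30}\}$, so that $\pi(Q\setminus Q^*)\le M^{-29}$. For a function $g$, write $g^*$ for its product with the indicator of $Q^*$, and put $g^\circ=g-g^*$.

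\begin{claim}[Every function of the state is visible]\label{cl:vis}
If $g$ is supported on $Q^*$, then $\|Pg\|^2\ge\|g\|_\pi^2/(2M)$.
\end{claim}

\begin{proof}
Let $G_s=\EE_{u\in\Sigma^s}\big(\EE_{p\sim\pi}g(p\cdot u)\big)^2\ge0$. This is the expectation of $g(q)g(q')$ under $J_s^{p,p'}$, averaged over independent $p,p'\sim\pi$. Condition (ii) at $s=T$ gives
\[
\|Pg\|^2=G_{T+1}\ge(1-\eta)G_T+\eta\|g\|_\pi^2-\zeta\|g\|_\infty^2 .
\]
Since $\|g\|_\infty^2\le M^{30}\|g\|_\pi^2$, the right side is at least $(M^{-1}-M^{-30})\|g\|_\pi^2$.
\end{proof}

\begin{claim}\label{cl:feas}
The constraints \eqref{eq:stable} and \eqref{eq:fit} have a solution, and one can be found in time $M^{O(1/c)}$.
\end{claim}

\begin{proof}
Let $\mathcal V$ be the image under $P$ of the functions supported on $Q^*$. By Claim~\ref{cl:vis}, every $z\in\RR^U$ has a unique expression $z=Pg+z_\perp$ with $g$ supported on $Q^*$ and $z_\perp\perp\mathcal V$. Define $W$ and $B_a$ by
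\[
\|z\|_W^2=\|g\|_\pi^2+\|z_\perp\|^2,\qquad B_az=P\big((A_ag)^*\big).
\]
Claim~\ref{cl:vis} and \eqref{eq:iso} give $I\preceq W\preceq2MI$, and
\[
\frac1r\sum_a\|B_az\|_W^2=\frac1r\sum_a\|(A_ag)^*\|_\pi^2\le\|g\|_\pi^2\le\|z\|_W^2 .
\]
So \eqref{eq:stable} holds, and $\|B_a\|\le\sqrt{2Mr}\le\sqrt2M$.

Now take any $g$ with $\|g\|_\infty\le1$. Since $B_aPg^*=P((A_ag^*)^*)$,
\[
B_aPg-PA_ag=B_aPg^\circ-P\big((A_ag^\circ)^*\big)-P\big((A_ag)^\circ\big).
\]
Both $\|g^\circ\|_\pi$ and $\|(A_ag)^\circ\|_\pi$ are at most $M^{-14.5}$, and $\|A_ag^\circ\|_\pi\le\sqrt r\,\|g^\circ\|_\pi$ by \eqref{eq:iso}. Hence
\[
\|B_aPg-PA_ag\|\le(\sqrt2M+\sqrt M+1)M^{-14.5}\le2M^{-13.5}.
\]
Apply this to $g=g_w$ and to $g=\one$, and use Claim~\ref{cl:est}. The left sides in \eqref{eq:fit} are at most
\[
2M\big(2M^{-13.5}+2\zeta(\sqrt2M+1)\big)\le\tau/2 .
\]

Every constraint thus holds with slack $M^{-O(1)}$. In the variables $(W,C_a)$, the feasible set is therefore a convex set that contains a ball of radius $M^{-O(1)}$. By \eqref{eq:stable}, it lies in a ball of radius $M^{O(1/c)}$ about the origin. It is defined by linear matrix inequalities with rational data, so the ellipsoid method \cite{GLS88} finds a rational point in it in time $M^{O(1/c)}$.
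\end{proof}

\subsection{Fitting short words implies fitting long words}

Let $(W,(B_a))$ be any solution of \eqref{eq:stable} and \eqref{eq:fit}. Define the linear map $\mathcal R_a=B_aP-PA_a$, so that $\mathcal R_ag_w=B_az(w)-z(aw)$.

\begin{claim}\label{cl:res}
For every $a\in\Sigma$ and every $s\ge0$, we have $\EE_{w\in\Sigma^s}\|\mathcal R_ag_w\|^2\le16\tau^2$.
\end{claim}

\begin{proof}
By \eqref{eq:stable}, $\frac12\|B_az\|^2\le\|B_az\|_W^2\le2r\|z\|_W^2\le8M^2\|z\|^2$, so $\|B_a\|\le4M$. Together with \eqref{eq:fit} and Claim~\ref{cl:est}, this gives
\[
\|\mathcal R_a\one\|\le2\tau,\qquad \|\mathcal R_ag_w\|\le2\tau+2\zeta(4M+1)\le3\tau\quad(|w|\le T).
\]
This settles the case $s\le T$.

Let $s>T$, and let $e_p$ be the indicator of the state $p$. Then
\[
\EE_{w\in\Sigma^s}\|\mathcal R_ag_w\|^2=\sum_{p,p'}\langle\mathcal R_ae_p,\mathcal R_ae_{p'}\rangle\,\Gamma_s(p,p'),\qquad
\Gamma_s(p,p')=\gamma^2\,\EE_{(q,q')\sim J_s^{p,p'}}f(q)f(q').
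\]
By Lemma~\ref{lem:many}, $\Gamma_s(p,p')$ is within $M\zeta$ of $\theta\,\Gamma_T(p,p')+(1-\theta)\gamma^2$. The weight $\theta\in[0,1]$ is the same for all pairs $(p,p')$. Also $\sum_p\|\mathcal R_ae_p\|\le n(4M+1)\le5M^2$. Therefore
\[
\EE_{w\in\Sigma^s}\|\mathcal R_ag_w\|^2\le\theta\,\EE_{w\in\Sigma^T}\|\mathcal R_ag_w\|^2+(1-\theta)\gamma^2\|\mathcal R_a\one\|^2+25M^5\zeta\le16\tau^2.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:fit}}

The running time follows from Claim~\ref{cl:feas}. Let $\mathcal E_s=\big(\EE_{w\in\Sigma^s}\|\tilde z(w)-z(w)\|_W^2\big)^{1/2}$. Since $\|\cdot\|_W\le2\sqrt M\,\|\cdot\|$, we have $\mathcal E_0\le8\sqrt M\tau$. Moreover,
\[
\tilde z(aw)-z(aw)=B_a\big(\tilde z(w)-z(w)\big)+\mathcal R_ag_w .
\]
In a uniform word $aw$, the letter $a$ is independent of $w$. Minkowski's inequality, \eqref{eq:stable} and Claim~\ref{cl:res} therefore give
\[
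\mathcal E_{s+1}\le(1+1/H)^{1/2}\,\mathcal E_s+8\sqrt M\tau .
\]
Hence $\mathcal E_s\le8\sqrt{eM}\,(H+1)\tau$ for $s\le H$. Finally, $|\tilde\varphi(w)-\varphi(w)|\le\sqrt2\,\|\tilde z(w)-z(w)\|_W$. The root mean squared error of $\tilde\varphi$ is thus at most $19M^{-8.5}\le2M^{-8}$. \qed

\section{Correctness of \Learn\ (proofs of Theorems~\ref{thm:formal} and~\ref{thm:dfa})}\label{app:learn}

\subsection{Landmarks give access to individual states}

In this subsection, assume that $L\ge3T+2$, so that $T\le M$, and fix a network satisfying the conclusion of Lemma~\ref{lem:fit}. For $v\in\Sigma^S$, let $q(v)$ be a most likely value of $p\cdot v$ when $p\sim\pi$. The learner never computes $q(v)$.

\begin{claim}\label{cl:land}
For every $\ell\le M$,
\[
\PP_{v\in\Sigma^S,\,w\in\Sigma^\ell}\big[\sgn\tilde\varphi(vw)\ne f(q(v)\cdot w)\big]\le M^{-13}.
\]
Moreover, with probability at least $1-Me^{-M^2/8}$, every state with $\pi(q)\ge1/(4M^3)$ occurs among $q(v_1),\dots,q(v_R)$.
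\end{claim}

\begin{proof}
Let $b(v)=\PP_{p\sim\pi}[p\cdot v\ne q(v)]$. The collision probability of a distribution is at most its largest value. So for independent $p,p'\sim\pi$, Lemma~\ref{lem:many} gives
\[
\EE\,b(v)\le\PP[p\cdot v\ne p'\cdot v]\le(1-\eta)^{S-T}+M\zeta\le2M\zeta .
\]
We have $|\varphi(vw)-\gamma f(q(v)\cdot w)|\le2\gamma\,b(v)$. The sign is therefore correct whenever $b(v)\le1/4$ and $|\tilde\varphi(vw)-\varphi(vw)|<\gamma/2$. Since $S+\ell\le H$, Markov's inequality and Lemma~\ref{lem:fit} bound the failure probability by $8M\zeta+16M^{-14}\le M^{-13}$.

For the second statement, note that $p\cdot v$ has law $\pi$. For the states in question, this gives $\PP[q(v)=q]\ge\pi(q)-2M\zeta\ge1/(8M^3)$. Each of them is missed by all $R=M^5$ landmarks with probability at most $e^{-M^2/8}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:formal}}

A hypothesis of error $\alpha$ disagrees with the noisy label with probability $(1-\gamma)/2+\gamma\alpha$. The algorithm minimizes empirical disagreement over a class that does not depend on the examples used for this purpose. The class has at most $2^{r^{3T+1}}$ members in step 1 and at most $R^{r^T}$ members in step 3. By Hoeffding's inequality and a union bound, with probability at least $1-1/(4M)$ all empirical disagreements are within $1/(4M^2)\le\gamma\eps/4$ of their means. The output then has error at most $\eps$, provided that some member of the class has error at most $\eps/2$.

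In step 1 the class contains the target. For step 3, assume the conclusion of Lemma~\ref{lem:fit}. By Claim~\ref{cl:land} and Markov's inequality, except with probability $8MR\cdot M^{-13}=8M^{-7}$, every landmark satisfies
\[
\PP_{w\in\Sigma^{L-T}}\big[\sgn\tilde\varphi(v_iw)\ne f(q(v_i)\cdot w)\big]\le\frac1{8M}.
\]
Assume also that the landmarks reach all states of mass at least $1/(4M^3)$. Choose $i(x')$ with $q(v_{i(x')})=q_0\cdot x'$ whenever this is possible. By condition (i), it is impossible for at most a $\zeta+1/(4M^2)$ fraction of the prefixes. The resulting hypothesis has error at most $\zeta+1/(4M^2)+1/(8M)\le\eps/2$.

The failure probabilities sum to less than $1/M\le\delta$. Each evaluation of $\tilde\varphi$ applies at most $H$ rational matrices of polynomial bit size to a vector. So the total running time is $M^{O(1/c)}$, where the ellipsoid method is stopped if it exceeds its time bound. \qed

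\subsection{Proof of Theorem~\ref{thm:dfa}}\label{app:dfa}

Let $D=\lceil\log_2(n^2/\delta)\rceil$. Increase $M$ so that the hypothesis of Theorem~\ref{thm:formal} holds and $M\ge r^{D+2}$. The \emph{signature} of a state $q$ is the list $(f(q\cdot w))_{|w|\le D}$. The following fact goes back to \cite{TB73,FKRRSS97}, and we include its proof.

\begin{claim}\label{cl:sig}
With probability at least $1-\delta$ over $f$, any two states with the same signature are equivalent.
\end{claim}

\begin{proof}
Fix $p\ne p'$. Let $\sim_j$ be the equivalence relation on $Q$ generated by the pairs $(p\cdot w,p'\cdot w)$ with $|w|\le j$. It does not depend on $f$. The two signatures agree exactly when $f$ is constant on the classes of $\sim_D$.

If $\sim_{j+1}$ equals $\sim_j$ for some $j<D$, then $\sim_j$ is preserved by every letter. It then contains all pairs $(p\cdot w,p'\cdot w)$, so equal signatures imply equivalence. Otherwise $\sim_D$ has at most $n-D-1$ classes, and the signatures agree with probability at most $2^{-D-1}$. A union bound over pairs proves the claim.
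\end{proof}

If $L<3T+2$, the table of majority labels is computed by a tree-shaped DFA of polynomial size. Otherwise run \Fit, draw the landmarks, and compute $\sgn\tilde\varphi(v_iw)$ for all $i$ and all $|w|\le D+1$. By Claim~\ref{cl:land}, all these values equal $f(q(v_i)\cdot w)$, except with probability $Rr^{D+2}M^{-13}\le M^{-7}$. We then know the signatures of all the states $q(v_i)$ and $q(v_i)\cdot a$.

The states of the core are the distinct signatures of the $q(v_i)$, with their labels. The letter $a$ leads from the signature of $q(v_i)$ to that of $q(v_i)\cdot a$ if the latter is in the core, and is a self-loop otherwise. By Claim~\ref{cl:sig} this is well defined. The core tracks the signature of a true run for as long as that run stays among the states $q(v_i)$.

Attach a complete tree of depth $T$. Identify each leaf with the core state that minimizes the number of mistakes on fresh examples with that prefix. By condition (i), the true run visits a state of mass below $1/(4M^3)$ between times $T$ and $L$ with probability at most $L(\zeta+1/(4M^2))\le\eps/2$. So on the event of Claim~\ref{cl:land}, some assignment of the leaves has error at most $\eps/2$. As in the previous proof, the chosen assignment has error at most $\eps$. The total failure probability is at most $2\delta$.

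Finally, the support of $\pi$ is closed under all letters and contains every $q(v)$. If all its states have mass at least $1/M$, then all of them are reached by landmarks. The core is then the quotient of the support by equivalence. \qed

\section{Random tables have the staircase property (proof of Theorem~\ref{thm:random})}\label{app:random}

We may assume that $n$ is large. Let $t=\lceil3\log_rn\rceil$, so that $n^3\le r^t\le n^4$ and $t=O(\log n)$. For $d\in\{1,2\}$, let $\Omega_d$ be the set of $d$-tuples of distinct states. Words act on tuples coordinatewise. Let $K_d$ be the matrix on $\Omega_d$ with entries $K_d(\bp,\bp')=\PP_{a\in\Sigma}[\bp\cdot a=\bp']$. Since merged runs never separate,
\[
K_d^s(\bp,\bp')=\PP_{w\in\Sigma^s}[\bp\cdot w=\bp'].
\]
The matrix $K_1$ is stochastic and $K_2$ is substochastic. In this appendix $\|\cdot\|_2$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_\infty$ is the largest $\ell_1$ norm of a row.

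\subsection{Exposing a few runs}

Consider at most four runs, on fixed words of length $O(t)$, from a fixed set of $k$ distinct start states. Their \emph{trace} is the directed graph formed by the transitions that they use, with edges labeled by letters. Its \emph{pattern} is the trace up to renaming the vertices other than the start states. If the trace has $v$ vertices and $e$ edges, its \emph{excess} is $h=e-v+k$. Connectivity and cycles refer to the underlying undirected multigraph unless we say otherwise. Thus
\begin{equation}\label{eq:excess}
h=(\text{cycle rank})+k-(\text{number of components}).
\end{equation}

\begin{claim}\label{cl:expose}
A realizable pattern of excess $h$ has probability between $n^{-h}(1-O(t^2/n))$ and $n^{-h}$. For $h\le3$, the excess is at least $h$ with probability $O(t^{2h}/n^h)$.
\end{claim}

\begin{proof}
There are $(n-k)(n-k-1)\cdots(n-v+1)$ ways to name the vertices of a pattern. They give disjoint events of probability $n^{-e}$ each, and $v=O(t)$. This proves the first statement.

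For the second, follow the runs one after another, revealing each transition when it is first used. The excess counts the revealed transitions that end at a start state or at a state already visited. Each of the $O(t)$ steps does so with conditional probability $O(t/n)$.
\end{proof}

\begin{claim}\label{cl:uni}
Let $w\ne w'$ be words of length $t$, with longest common prefix $u$ and with longest common suffix of length $j$. Suppose that $p\cdot w=p\cdot w'$, and that these two runs lie in a component of the trace of cycle rank at most one. Then:
\begin{itemize}
\item the component has exactly one cycle, and $p\cdot u$ is the only vertex at which both edges of that cycle point outward;
\item the two runs are simple paths that agree up to time $|u|$, are disjoint until a common time $i\in\{t-j,\dots,t\}$, and agree from time $i$ on.
\end{itemize}
\end{claim}

\begin{proof}
A directed walk crosses a bridge at most once, so the bridges that it uses, and their order, are determined by its endpoints. If the component is a tree, or if its only cycle is a directed cycle, then a directed walk is determined by its endpoints and its length. This would force $w=w'$.

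So there is one cycle, it is not directed, and both runs are simple paths. They leave $p\cdot u$ along different edges. Follow the first run from there until it first returns to a vertex of the second. The two segments from $p\cdot u$ to this vertex form the cycle, which proves the first item.

After this vertex the runs use the same edges, since a second separation would create a second cycle. They have the same length, so they reach the vertex at the same time $i$. The words agree after position $i$, so $i\ge t-j$.
\end{proof}

\begin{claim}\label{cl:two}
Let $w,w',j$ be as in Claim~\ref{cl:uni}, and let $d\in\{1,2\}$. If $\bp,\bp'\in\Omega_d$ have no state in common, then over the random table,
\begin{align*}
\PP[\bp\cdot w=\bp\cdot w'\in\Omega_d]&\le(j+1)^dn^{-d}+O(t^6n^{-d-1}),\\
\PP[\bp\cdot w=\bp'\cdot w'\in\Omega_d]&\ge(j+1)^dn^{-d}-O(t^4n^{-d-1}).
\end{align*}
\end{claim}

\begin{proof}
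For the upper bound we have $k=d$. By Claim~\ref{cl:expose}, traces of excess at least $d+1$ contribute $O(t^6n^{-d-1})$. So consider a trace of excess at most $d$ in which the event occurs.

Suppose that $d=2$ and the trace is connected. By \eqref{eq:excess}, its cycle rank is at most one. Applying the first item of Claim~\ref{cl:uni} to both coordinates gives $p_1\cdot u=p_2\cdot u$. This contradicts $\bp\cdot w\in\Omega_2$.

Hence there are $d$ components, one for each coordinate. None is a tree, by Claim~\ref{cl:uni}. So each has cycle rank one, and the excess is exactly $d$. By the second item of that claim, the pattern of each component is determined by its time $i$. There are thus at most $(j+1)^d$ patterns, each of probability at most $n^{-d}$.

For the lower bound we have $k=2d$. Choose a time in $\{t-j,\dots,t\}$ for each coordinate, noting that $t-j\ge1$. Consider the pattern in which the two runs of each coordinate first meet at the chosen time and agree afterwards, and no other vertices coincide. It is a forest with $d$ components, so its excess is $d$. These $(j+1)^d$ patterns are distinct and each implies the event. Now apply Claim~\ref{cl:expose}.
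\end{proof}

\subsection{There is a single slow eigenvalue}

Let $\mu_d$ be the average of the rows of $K_d^t$, and write $K_d^t=\one\mu_d+E_d$.

\begin{claim}\label{cl:frob}
For $d\in\{1,2\}$, we have $\EE\|E_d\|_F^2=O(t^6/n)$ and $\EE\|\one\mu_d\|_F^2=O(t^2)$.
\end{claim}

\begin{proof}
Let $\bp,\bp'\in\Omega_d$ and $w,w'\in\Sigma^t$ be independent and uniform. Including the randomness of the table,
\[
\EE\|K_d^t\|_F^2=|\Omega_d|\;\PP[\bp\cdot w=\bp\cdot w'\in\Omega_d],\qquad
\EE\|\one\mu_d\|_F^2=|\Omega_d|\;\PP[\bp\cdot w=\bp'\cdot w'\in\Omega_d].
\]
The rows of $E_d$ sum to the zero vector, so $\|E_d\|_F^2=\|K_d^t\|_F^2-\|\one\mu_d\|_F^2$.

The event $w=w'$ has probability $r^{-t}\le n^{-3}$. The tuples $\bp,\bp'$ share a state with probability at most $4/n$. Since $j+1\le t$, Claim~\ref{cl:two} shows that the first probability above exceeds the second by $O(t^6n^{-d-1})$, and that the first is $O(t^2n^{-d})$. Multiplying by $|\Omega_d|\le n^d$ gives both bounds.
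\end{proof}

Let $\sigma_s$ be the probability, for the given table, that a uniform pair in $\Omega_2$ has not merged after $s$ uniform letters. Merging requires positive excess, so $\EE[1-\sigma_{32t}]=O(t^2/n)$. By Markov's inequality, with probability $1-O(n^{-1/6})$,
\begin{equation}\label{eq:good}
\|E_d\|_F\le n^{-2/5},\qquad \|\one\mu_d\|_F\le n^{1/10}\quad(d=1,2),\qquad \sigma_{32t}\ge1-n^{-1/2}.
\end{equation}

\begin{lemma}\label{lem:gap}
Assume \eqref{eq:good}. For $d\in\{1,2\}$ there are a number $\lambda_d\in(0,1]$ and a matrix $\Pi_d$ of rank one such that
\[
\|K_d^s-\lambda_d^s\,\Pi_d\|_\infty\le n^2r^{-s/16}\qquad\text{for all }s\ge0 .
\]
\end{lemma}

\begin{proof}
We drop the subscript $d$. The number $\rho=\mu\one$ equals $1$ or $\sigma_t$, so it lies in $[1-n^{-1/2},1]$. The matrix $\Pi^0=\one\mu/\rho$ is a projector of rank one with $\|\Pi^0\|_2\le2n^{1/10}$. Let $\xi\in\mathbb C$ lie outside the two open discs of radius $n^{-1/4}$ around $0$ and $\rho$. Then
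\[
\|(\xi I-\one\mu)^{-1}\|_2=\Big\|\frac{\Pi^0}{\xi-\rho}+\frac{I-\Pi^0}{\xi}\Big\|_2\le5n^{7/20}.
\]
For large $n$ we have $5n^{7/20}\|E\|_2\le1/2$. By the Neumann series, for every $\alpha\in[0,1]$ the matrix $\xi I-\one\mu-\alpha E$ has an inverse of norm at most $10n^{7/20}$.

As $\alpha$ moves from $0$ to $1$, no eigenvalue can leave its disc. So $K^t$ has one eigenvalue, counted with multiplicity, in the disc around $\rho$, and all the others lie in the disc around $0$. Let $\Pi$ be the spectral projector of the former. It has rank one and commutes with $K$, so $K\Pi=\lambda\Pi$, where $\lambda$ is the unique eigenvalue of $K$ of largest modulus. The spectral radius of a nonnegative matrix is an eigenvalue, and $\|K\|_\infty\le1$. Hence $\lambda\in(0,1]$.

For every integer $k\ge0$,
\[
\|K^{kt}(I-\Pi)\|_2=\Big\|\frac1{2\pi\mathrm i}\oint_{|\xi|=n^{-1/4}}\xi^k(\xi I-K^t)^{-1}\,d\xi\Big\|_2\le10\,n^{1/10}\,n^{-k/4}.
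\]
Passing to $\|\cdot\|_\infty$ costs a factor of at most $\sqrt{|\Omega_d|}\le n$, and further multiplication by $K$ does not increase that norm. Taking $k=\lfloor s/t\rfloor$ and using $r^t\le n^4$, we obtain
\[
\|K^s-\lambda^s\Pi\|_\infty=\|K^s(I-\Pi)\|_\infty\le10\,n^{27/20}\,n^{-s/(4t)}\le n^2r^{-s/16}.\qedhere
\]
\end{proof}

\subsection{The height of a step}

\begin{lemma}\label{lem:rate}
Let $X=\sigma_{32t}-\sigma_{32t+1}$. With probability $1-O(n^{-1/6})$, we have $|X-1/n|\le n^{-5/4}$.
\end{lemma}

\begin{proof}
The quantity $X$ is the probability that a uniform pair, reading a uniform word of length $32t+1$, first merges at the last letter. One pattern in which this happens consists of two paths that share only their endpoint. Its excess is one, so $\EE X\ge n^{-1}(1-O(t^2/n))$.

Next, $\EE X^2$ is the probability that this happens for two independent pairs reading two independent words. Let $k$ be the number of distinct start states. Each case $k\in\{2,3\}$ has probability $O(n^{k-4})$. In these cases the event makes the trace connected, so its excess is at least $k-1$. They contribute $O(t^4/n^3)$ in total.

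If $k=4$, the trace has at most two components. By \eqref{eq:excess} its excess is at least two, with equality only if it consists of two trees, one for each pair. In a tree, two directed paths with the same length and endpoint can share a vertex only at equal times. Since each pair first merges at the last letter, there is just one pattern of excess two. Therefore $\EE X^2\le n^{-2}+O(t^6/n^3)$.

It follows that $\EE(X-1/n)^2=O(t^6/n^3)$, and Markov's inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:random}}

Assume \eqref{eq:good} and the conclusion of Lemma~\ref{lem:rate}. Write $\beta_s=n^2r^{-s/16}$.

Since $K_1$ is stochastic, $\lambda_1=1$. Then $\Pi_1=\lim_sK_1^s$ is a stochastic matrix of rank one, so $\Pi_1=\one\pi$ for a stationary distribution $\pi$. Lemma~\ref{lem:gap} gives condition (i) with error $\beta_s$.

Let $\eta=1-\lambda_2$. Lemma~\ref{lem:gap} also gives
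\begin{equation}\label{eq:off}
\|K_2^{s+1}-(1-\eta)K_2^s\|_\infty\le2\beta_s .
\end{equation}
At $s=32t$ the right side is at most $2n^{-4}$. Averaging the row sums yields $X=\eta\,\sigma_{32t}+O(n^{-4})$. Hence $\eta=(1+O(n^{-1/4}))/n$, and in particular $\eta\ge1/(6n^2)$.

It remains to check condition (ii). Fix $p,p'$ and $s$, and let
\[
\nu=J_{s+1}^{p,p'}-(1-\eta)J_s^{p,p'}-\eta\,\Delta_\pi .
\]
The part of $\nu$ off the diagonal has $\ell_1$ norm at most $2\beta_s$. This follows from \eqref{eq:off} if $p\ne p'$, and that part vanishes if $p=p'$. The first marginal of $\nu$ is
\[
\big(K_1^{s+1}(p,\cdot)-\pi\big)-(1-\eta)\big(K_1^s(p,\cdot)-\pi\big),
\]
which also has $\ell_1$ norm at most $2\beta_s$. Each diagonal entry $\nu(q,q)$ equals the first marginal at $q$ minus the off-diagonal entries in row $q$. So the diagonal part has norm at most $4\beta_s$, and $\|\nu\|_1\le6n^2r^{-s/16}$, as required. \qed

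\end{document}
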